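# The Price of Many Objectives in Min-Max Bilevel Optimization: Optimal Rates from $(\log n)/K^2$ to $K^{-4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the iteration complexity of min-max multi-objective bilevel optimization must grow with the number of objectives $n$. We treat smooth, jointly convex problems in which each lower-level variable minimizes its own upper-level objective, as in two-stage robust optimization. After $K$ iterations, existing methods guarantee error $O(\min\{n/K^2,1/K\})$. We give a single-loop algorithm with error $O((\log n)/K^2)$ and a double-loop algorithm with error $O(K^{-4/3})$ for every $n$. The better of the two is optimal among all randomized algorithms up to a factor $\log K$. It is optimal up to a constant when $(\log K)^2\le n\le\exp(K^{1/4})$ and when $\log n\ge K^{2/3}\log K$. Thus a maximum over objectives and objective-specific variables, each harmless on its own, together obstruct acceleration. We also show that bounded oracle noise adds a term of order $\sqrt{(\log n)/K}$, which is again optimal.

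## 1 Introduction

Gu, Lu, Ram and Weng (2023) introduced the min-max multi-objective bilevel problem

$$
\min_{x\in\mathcal X}\ \max_{i\in[n]} f_i(x,y_i^\star(x))\quad\text{subject to}\quad y_i^\star(x)\in\arg\min_{y_i\in\mathcal Y_i} g_i(x,y_i),\quad i\in[n]. \tag{1}
$$

All objectives share the upper-level (UL) variable $x$, and each owns a lower-level (LL) variable $y_i$. An iteration of their algorithm, MORBiT, queries every objective at the common $x$ and at its own $y_i$. For stochastic weakly convex problems they report a rate of $\widetilde O(\sqrt n\,K^{-2/5})$. They ask for faster single-loop methods, for double-loop guarantees, and for methods suited to large or infinite $n$. Behind these requests is a basic question: *how many more iterations do $n$ objectives need than one?*

We answer this for *aligned* convex problems, in which $g_i=f_i$ is smooth and jointly convex:

$$
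\Phi^\star=\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x)=\max_{i\in[n]}\ell_i(x),\qquad \ell_i(x)=\min_{y_i\in\mathcal Y_i}f_i(x,y_i). \tag{2}
$$

This is the two-stage form of the scenario-planning example that motivates (1): $x$ is chosen first, and $y_i$ is the best recourse in scenario $i$. It also describes a convex model with shared and per-task parameters that is trained for the worst task.

If $n=1$, or if there are no LL variables, the optimal rate is $1/K^2$, regardless of $n$ (Nesterov, 2004). We show that this fails when both features are present, and we determine what replaces it. Our contributions are the following.

- **(Single-loop algorithm)** We obtain the rate $O((\log n)/K^2)$. This reduces the overhead in the number of iterations from $\sqrt n$ to $\sqrt{\log n}$.
- **(Double-loop algorithm)** We obtain the rate $O(K^{-4/3})$ uniformly in $n$, improving on $O(1/K)$.
- **(Lower bounds)** Neither the factor $\log n$ nor the exponent $4/3$ can be improved, even with randomization and unlimited computation between queries.
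- **(Stochastic oracles)** The single-loop algorithm also attains the optimal noise term $\sqrt{(\log n)/K}$.

Our upper bounds do not cover $f_i\ne g_i$ or nonconvex objectives, so they do not subsume the setting of Gu et al. Our lower bounds apply to every class of problems (1) that contains (2).

**Paper Outline.** Section 2 fixes the model and reviews earlier work. Section 3 presents the algorithms, the theorems and a proof sketch, and Section 4 lists what remains open. Appendices A and B contain the full proofs.

## 2 Problem and Related Work

In one **iteration**, an algorithm picks $x\in\mathcal X$ and $y_i\in\mathcal Y_i$ for every $i$. It then observes all the values $f_i(x,y_i)$ and gradients $\nabla f_i(x,y_i)$. An inner step of a double-loop method counts as an iteration. We also consider a stronger **individualized** model, in which each objective may be queried at a different $x$.

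Table 1 compares our bounds with those obtained by specializing earlier methods to (2).

| Approach | Error after $K$ iterations |
|---|---|
| Accelerated minimax scheme on $(x,y_1,\dots,y_n)$ (Nesterov, 2004; Lan & Zhang, 2023) | $n/K^2$ |
| Acceleration in $x$ with inexact LL solves (Devolder et al., 2014) | $K^{-4/5}$ |
| Composite conditional gradient (Vladarean et al., 2023) | $1/K$ |
| Algorithm 1 | $(\log n)/K^2$ |
| Algorithm 2 | $K^{-4/3}$ |

*Table 1: Guarantees for (2), up to constants, with unit smoothness and unit radii.*

**Min-Max Bilevel Optimization.** Chen, Xiao and Balasubramanian (2023) continued the study of (1) in the stochastic nonconvex setting by regularizing the weights on the objectives. We know of no earlier lower bound showing that LL variables force the iteration count to grow with $n$.

**Minimizing a Maximum of Smooth Functions.** Without LL variables, one can linearize each objective and keep the maximum exact. This gives the rate $1/K^2$ (Nesterov, 2004, §2.3; Lan & Zhang, 2023; Lezane et al., 2026). Carmon et al. (2021, 2024) study the total number of evaluations in that setting. Applying the accelerated schemes to (2) means stacking all the variables, which multiplies the squared radius by $n+1$. A change of norm does not by itself help: general smooth convex minimization over a high-dimensional $\ell_\infty$ ball has rate $1/K$, up to logarithms (Guzmán & Nemirovski, 2015).

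**Closely related work.** Zhang, Ahmed and Lan (2021) solve robust two-stage problems in $O(\sqrt{\log n}/\epsilon)$ iterations. They use proximal steps on the *duals* of the second-stage problems, so their per-scenario variables are maximized, like the weights. Ours are minimized against the weights, and we have only gradient access.

Algorithm 1 is a proximal step for the regularizer $\sum_i\lambda_i\|y_i\|^2+C\sum_i\lambda_i\log\lambda_i$. This type of regularizer is due to Sherman (2017), who used it to obtain $1/K$ rates for bilinear games (see also Jambulapati & Tian, 2023). Our contribution there is to show that it can also pay for the movement terms in Nesterov acceleration. Algorithm 2 draws on contracting domains (Doikov & Nesterov, 2023), gradient sliding (Lan, 2016) and inexact oracles (Devolder et al., 2014).

Our lower bound starts from Nesterov's chain, with the flat regions used by Woodworth and Srebro (2016). Hiding a few decisive parties among many look-alikes is familiar from communication lower bounds, for example Alon et al. (2015).

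## 3 Algorithms and Analysis

Norms are Euclidean and logarithms are natural. We write $\Delta_n$ for the probability simplex, and set $\tau_k=2/(k+1)$ and $A_k=k(k+1)/2$. Both algorithms use the standard accelerated averaging scheme (e.g., Lan, 2012). Given points $z^{(0)},z^{(1)},\dots$, let $u^{(0)}=z^{(0)}$ and

$$
q^{(k)}=(1-\tau_k)u^{(k-1)}+\tau_kz^{(k-1)},\qquad u^{(k)}=(1-\tau_k)u^{(k-1)}+\tau_kz^{(k)}. \tag{3}
$$

A function $f$ is queried at $q^{(k)}$. This yields its linearization $h^{(k)}(z)=f(q^{(k)})+\langle\nabla f(q^{(k)}),z-q^{(k)}\rangle$.

### 3.1 The Two Algorithms

**Algorithm 1 (single loop, parameter $\Lambda>0$).** Start from $x^{(0)}=0$, $y_i^{(0)}=0$ and uniform $\lambda^{(0)}\in\Delta_n$. Apply (3) to each $f_i$ with $z_i^{(k)}=(x^{(k)},y_i^{(k)})$. At iteration $k$, set $\varphi_i=k\,h_i^{(k)}$. Writing $(x,y_i,\lambda)$ for iterate $k-1$ and $(x',y_i',\lambda')$ for iterate $k$, solve

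$$
\begin{aligned}
x'&=\mathrm{proj}_{\mathcal X}\Big(x-\frac1{2\Lambda}\sum_i\lambda_i'\nabla_x\varphi_i\Big),\\
y_i'&=\mathrm{proj}_{\mathcal Y_i}\Big(\frac{\lambda_i}{\lambda_i'}\,y_i-\frac1{4\Lambda}\nabla_y\varphi_i\Big),\\
c_i&=\varphi_i(x',y_i')+\Lambda\|y_i'-y_i\|^2-2\Lambda\big(\|y_i'\|^2-\|y_i\|^2\big),\\
\lambda_i'&\propto\lambda_i\exp\big(c_i/(48\Lambda R^2)\big),\qquad\lambda'\in\Delta_n .
\end{aligned}\tag{4}
$$

Return $(\bar x,\bar y_i)=u_i^{(K)}$.

Here $R$ bounds the radii of the domains. All the points $q_i^{(k)}$ have the same $x$-component, so each step is one iteration. Solving (4) needs no further queries and amounts to one concave maximization over $\Delta_n$ (Appendix A.1). The unusual feature is the factor $\lambda_i/\lambda_i'$, which rescales an LL variable whenever its weight changes.

**Algorithm 2 (double loop, $N$ outer and $t$ inner steps).** Start from $x^{(0)}=\bar x^{(0)}=0$ and $\bar y_i^{(0)}=0$. For $k=1,\dots,N$, with $\tau=\tau_k$:

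1. Set $\tilde x=(1-\tau)\bar x^{(k-1)}+\tau x^{(k-1)}$ and $\mathcal Y_i'=(1-\tau)\bar y_i^{(k-1)}+\tau\mathcal Y_i$.
2. For all $i$ in parallel, run $t$ steps of (3) on $f_i$ with $z^{(j)}=(\tilde x,\omega^{(j)})$, where
$$\omega^{(0)}=(1-\tau)\bar y_i^{(k-1)},\qquad\omega^{(j)}=\mathrm{proj}_{\mathcal Y_i'}\Big(\omega^{(j-1)}-\frac{j}{2L}\nabla_yh_i^{(j)}\Big).$$
Let $\bar y_i^{(k)}$ be the $y$-component of $u^{(t)}$, and define the affine function
$$\mu_i(x)=\min_{y\in\mathcal Y_i'}\frac1{A_t}\sum_{j=1}^t j\,h_i^{(j)}(x,y).$$
3. With $\mu=\max_i\mu_i$, set
$$x^{(k)}=\arg\min_{x\in\mathcal X}\ A_k\,\mu\big((1-\tau)\bar x^{(k-1)}+\tau x\big)+2L\|x-x^{(k-1)}\|^2$$
and $\bar x^{(k)}=(1-\tau)\bar x^{(k-1)}+\tau x^{(k)}$.

Return $(\bar x,\bar y_i)=(\bar x^{(N)},\bar y_i^{(N)})$. This takes $Nt$ iterations.

### 3.2 Analysis

**Assumptions.** The sets $\mathcal X$ and $\mathcal Y_i$ are known, closed and convex. Each contains the origin and lies in the ball of radius $R$ around it. Each $f_i$ is convex on the whole space and has an $L$-Lipschitz gradient, jointly in $(x,y_i)$. The dimensions are arbitrary, and $n,K\ge2$.

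**Optimality of Solutions.** Let $\mathcal E(n,K)$ be the infimum, over randomized algorithms with $K$ iterations and output $\bar x\in\mathcal X$, of the worst-case value of $\mathbb E[\Phi(\bar x)-\Phi^\star]$. Let $\mathcal E^{\rm ind}(n,K)\le\mathcal E(n,K)$ be the same quantity in the individualized model.

Our upper bounds control the larger error $\max_if_i(\bar x,\bar y_i)-\Phi^\star$. If accurate LL solutions are also wanted, $K$ further accelerated steps at fixed $\bar x$ solve all $n$ LL problems to accuracy $2LR^2/K^2$.

**Theoretical Convergence Rate.**

**Theorem 1 (upper bounds).**

(a) *Algorithm 1 with $\Lambda=L$ satisfies*
$$\max_if_i(\bar x,\bar y_i)-\Phi^\star\le\frac{(8+96\log n)LR^2}{K^2}.$$

(b) *Algorithm 2 with $t=\lfloor K^{1/3}\rfloor$ and $N=t^2$ satisfies*
$$\max_if_i(\bar x,\bar y_i)-\Phi^\star\le\frac{320\,LR^2}{K^{4/3}}.$$

**Theorem 2 (lower bounds).** *There are absolute constants $c,C>0$ with the following properties.*

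(a) *For all $n$ and $K$,*
$$\mathcal E(n,K)\ge\frac{cLR^2}{K^2}\max\Big\{1,\ \min\Big\{\frac{\log n}{\log K},\,K^{2/3}\Big\}\Big\}.$$

(b) *If $(\log K)^2\le n\le\exp(K^{1/4})$, then $\mathcal E^{\rm ind}(n,K)\ge cLR^2(\log n)/K^2$.*

(c) *If $\log\log n\ge CK^{2/3}$, then $\mathcal E^{\rm ind}(n,K)\ge cLR^2K^{-4/3}$.*

The two theorems combine as follows.

**Corollary 1.** *In both query models, the best rate that holds uniformly in $n$ is $\Theta(LR^2K^{-4/3})$. In the standard model with $L=R=1$, the number of iterations needed for a small error $\epsilon$ is*

$$\min\Big\{\sqrt{\frac{\log n}{\epsilon}},\ \epsilon^{-3/4}\Big\}$$

*up to a factor $O(\sqrt{\log(1/\epsilon)})$ that does not depend on $n$.*

For the stochastic case, suppose the oracle returns $h_i^{(k)}+\xi_i^{(k)}$. The affine noise $\xi_i^{(k)}$ has mean zero given the earlier iterations. It satisfies $|\xi_i^{(k)}|\le\sigma R$ at the query point and $\|\nabla\xi_i^{(k)}\|\le\sigma$.

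**Theorem 3 (stochastic oracles).** *Algorithm 1 with $\Lambda=2L+\sigma K^{3/2}/(R\sqrt{\log n})$ satisfies*

$$\mathbb E\big[\max_if_i(\bar x,\bar y_i)\big]-\Phi^\star=O\Big(\frac{LR^2\log n}{K^2}+\sigma R\sqrt{\frac{\log n}{K}}\Big).$$

*The second term is unavoidable whenever $\log n\le K$. Hence the whole bound is optimal up to a constant in the range of Theorem 2(b).*

**Proof Sketch.** The first step is standard. It reduces acceleration to a linear problem with a movement cost.

**Lemma 1.** *If $f$ is convex and $L$-smooth, then (3) satisfies*
$$A_Kf(u^{(K)})\le\sum_{k=1}^K\Big[k\,h^{(k)}(z^{(k)})+L\|z^{(k)}-z^{(k-1)}\|^2\Big].$$

We must bound the right side for all objectives at once. Ordinary gradient steps in $y_i$ produce terms $\lambda_i'(\|y_i-y_i^\star\|^2-\|y_i'-y_i^\star\|^2)$. These do not telescope, because the weights move. The rescaling in (4) restores telescoping, at a cost proportional to the squared Hellinger distance between consecutive weights. The implicit weight update gains their Kullback–Leibler divergence, which covers this cost.

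**Lemma 2.** *Run (4) with arbitrary affine functions $\varphi_i^{(k)}$, and let $\mathrm{KL}_k=\mathrm{KL}(\lambda^{(k)}\|\lambda^{(k-1)})$. For every $j\in[n]$ and all $z_i^\star=(x^\star,y_i^\star)\in\mathcal X\times\mathcal Y_i$,*

$$
\sum_{k=1}^K\Big[\varphi_j^{(k)}(z_j^{(k)})+\Lambda\|z_j^{(k)}-z_j^{(k-1)}\|^2\Big]\le\sum_{k=1}^K\Big[\sum_i\lambda_i^{(k)}\varphi_i^{(k)}(z_i^\star)-24\Lambda R^2\,\mathrm{KL}_k\Big]+\Lambda R^2(4+48\log n).
$$

Algorithm 2 instead pays the full LL radius once per outer step. Its error is $O(LR^2/N^2+NLR^2/K^2)$, which is smallest at $N\asymp K^{2/3}$.

The hard instance has $m$ stages, each with a secret key. At each stage, the objectives that have been right so far propose all possible keys. An objective with a wrong proposal is a *decoy*: its LL variable can absorb the disagreement with the true solution. Telling decoys apart takes $t\asymp K/m$ iterations, and the next stage stays invisible without the key.

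A decoy has no further stages, so it absorbs only once. The LL radius therefore pays for one stage, while the algorithm must wait through all of them. This gives error of order $m/K^2$. The number of objectives grows exponentially in $m$, and the UL radius limits $m$ to order $K^{2/3}$.

## 4 Concluding Remarks

For aligned convex problems, $n$ objectives cost a factor of about $\sqrt{\log n}$ in iterations, until the complexity saturates at $\epsilon^{-3/4}$. A single-loop method attains the first rate and a double-loop method attains the second.

Some gaps remain. Our bounds on $\mathcal E$ differ by $O(\log\log K)$ when $n<(\log K)^2$, and by $O(\log K)$ when $K^{1/4}<\log n<K^{2/3}\log K$. In the individualized model, we reach the exponent $4/3$ only with doubly exponential $n$. Each iteration touches all $n$ objectives, so our lower bounds do not settle the total number of evaluations. Tight bounds for $f_i\ne g_i$, and for a fixed LL condition number, are natural next questions.

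## Appendix A: Convergence Analysis

In the proofs of the theorems, $x^\star$ minimizes $\Phi$ and $y_i^\star$ minimizes $f_i(x^\star,\cdot)$ over $\mathcal Y_i$. Thus $f_i(z_i^\star)\le\Phi^\star$ for every $i$.

We use the three-point inequality. If $\psi$ is convex and $a'$ minimizes $\psi+\beta\|\cdot-a\|^2$ over a convex set, then for every $b$ in that set,

$$
\psi(a')+\beta\|a'-a\|^2\le\psi(b)+\beta\|b-a\|^2-\beta\|b-a'\|^2. \tag{5}
$$

### A.1 The Step (4) Is Well Defined

Suppose $\lambda>0$. The first three lines of (4) define $c$ as a continuous function of $\lambda'>0$. This function is bounded, because the domains are compact. The last line therefore maps the positive part of $\Delta_n$ continuously into $\{\lambda'\in\Delta_n:\min_i\lambda_i'\ge\delta\}$ for some $\delta>0$. Brouwer's theorem gives a positive solution.

To see that finding it is a convex problem, note that $e_i(\rho):=c_i-\varphi_i(x',0)$ depends only on $\rho=\lambda_i'$. System (4) is the optimality condition for maximizing, over $\lambda'\in\Delta_n$,

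$$
\min_{x'\in\mathcal X}\Big\{\sum_i\lambda_i'\varphi_i(x',0)+\Lambda\|x'-x\|^2\Big\}+\sum_i\int_0^{\lambda_i'}e_i(\rho)\,d\rho-48\Lambda R^2\,\mathrm{KL}(\lambda'\|\lambda).
$$

The first term is concave. The map $\rho\mapsto y_i'$ is locally Lipschitz. Wherever its derivative $\dot y$ exists, it is orthogonal to the projection residual. Together with firm nonexpansiveness of the projection, this gives

$$\langle\nabla_y\varphi_i+4\Lambda y_i',\dot y\rangle=4\Lambda(\lambda_i/\rho)\langle y_i,\dot y\rangle\le-4\Lambda\rho\|\dot y\|^2 .$$

Hence

$$\frac{de_i}{d\rho}=\langle\nabla_y\varphi_i+4\Lambda y_i',\dot y\rangle-\Lambda\langle6y_i'+2y_i,\dot y\rangle\le-4\Lambda\rho\|\dot y\|^2+8\Lambda R\|\dot y\|\le\frac{4\Lambda R^2}{\rho}.$$

The KL term contributes curvature $-48\Lambda R^2/\rho$. The objective is therefore strictly concave, and the solution is unique.

### A.2 Proof of Lemma 1

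We have $u^{(k)}-q^{(k)}=\tau_k(z^{(k)}-z^{(k-1)})$. Smoothness and $h^{(k)}\le f$ give

$$f(u^{(k)})\le(1-\tau_k)f(u^{(k-1)})+\tau_kh^{(k)}(z^{(k)})+\tfrac L2\tau_k^2\|z^{(k)}-z^{(k-1)}\|^2.$$

Multiply by $A_k$ and sum, using $A_k(1-\tau_k)=A_{k-1}$, $A_k\tau_k=k$ and $A_k\tau_k^2\le2$. ∎

### A.3 Proof of Lemma 2

Fix one step and use the notation of (4). Put $d_i=y_i'-y_i$ and $T_i=\lambda_i\langle y_i,y_i-y_i^\star\rangle$, and define $T_i'$ likewise from the new iterate. The projection defining $y_i'$ gives

$$
\lambda_i'\langle\nabla_y\varphi_i,y_i'-y_i^\star\rangle\le4\Lambda\langle\lambda_iy_i-\lambda_i'y_i',\,y_i'-y_i^\star\rangle=4\Lambda\big(T_i-T_i'+\lambda_i\langle y_i,d_i\rangle\big).
$$

Expanding the squares shows that $c_i=\varphi_i(x',y_i')-4\Lambda\langle y_i,d_i\rangle-\Lambda\|d_i\|^2$. Therefore

$$
\lambda_i'c_i\le\lambda_i'\varphi_i(x',y_i^\star)+4\Lambda(T_i-T_i')+4\Lambda(\lambda_i-\lambda_i')\langle y_i,d_i\rangle-\Lambda\lambda_i'\|d_i\|^2. \tag{6}
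$$

Let $H_i=|\sqrt{\lambda_i}-\sqrt{\lambda_i'}|$, so that $|\lambda_i-\lambda_i'|\le2H_i\sqrt{\lambda_i'}+H_i^2$. Since $\|y_i\|\le R$ and $\|d_i\|\le2R$, the last two terms of (6) total at most

$$8\Lambda RH_i\sqrt{\lambda_i'}\,\|d_i\|-\Lambda\lambda_i'\|d_i\|^2+8\Lambda R^2H_i^2\le24\Lambda R^2H_i^2 .$$

Sum (6) over $i$, use the standard inequality $\sum_iH_i^2\le\mathrm{KL}(\lambda'\|\lambda)$, and apply (5) to $x'$. This gives

$$
\begin{aligned}
\langle\lambda',c\rangle+\Lambda\|x'-x\|^2\le{}&\sum_i\lambda_i'\varphi_i(z_i^\star)+\Lambda\big(\|x^\star-x\|^2-\|x^\star-x'\|^2\big)\\
&+4\Lambda\sum_i(T_i-T_i')+24\Lambda R^2\,\mathrm{KL}(\lambda'\|\lambda).
\end{aligned}\tag{7}
$$

Taking logarithms in the weight update gives the identity

$$
c_j-\langle\lambda',c\rangle=48\Lambda R^2\big(\log(\lambda_j'/\lambda_j)-\mathrm{KL}(\lambda'\|\lambda)\big). \tag{8}
$$

Add (7) and (8), and sum over $k$. Four kinds of terms telescope.

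- The distances to $x^\star$ contribute at most $\Lambda R^2$.
- The $T_i$ contribute at most $\Lambda R^2$, since $T_i^{(0)}=0$ and $T_i^{(K)}\ge-\lambda_i^{(K)}R^2/4$.
- The logarithms contribute at most $48\Lambda R^2\log n$.
- The squared norms inside $c_j$, moved to the right side, contribute $2\Lambda\|y_j^{(K)}\|^2\le2\Lambda R^2$.

The remaining terms are those in the lemma. ∎

### A.4 Proof of Theorem 1

**(a)** By convexity, $\varphi_i^{(k)}(z_i^\star)\le k\Phi^\star$. Lemmas 1 and 2 then give, for every $j$,
$$A_Kf_j(\bar x,\bar y_j)\le A_K\Phi^\star+LR^2(4+48\log n).$$
Divide by $A_K\ge K^2/2$.

**(b)** Fix outer step $k$, and let $F_k=\max_if_i(\bar x^{(k)},\bar y_i^{(k)})$. Every point of $\mathcal Y_i'$ is within $\tau R$ of $\omega^{(0)}$. Applying Lemma 1 and (5) to the inner loop gives

$$f_i(\tilde x,\bar y_i^{(k)})\le\mu_i(\tilde x)+L\tau^2R^2/A_t .$$

The function $e(x)=f_i(x,\bar y_i^{(k)})-\mu_i(x)$ is $L$-smooth. It is nonnegative on the whole space, because $h_i^{(j)}\le f_i$ and $\bar y_i^{(k)}\in\mathcal Y_i'$. Thus

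$$e(x)\le e(x)+e(2\tilde x-x)\le2e(\tilde x)+L\|x-\tilde x\|^2 .$$

Take $x=\bar x^{(k)}$, maximize over $i$, and multiply by $A_k$:

$$
A_kF_k\le A_k\,\mu(\bar x^{(k)})+2L\|x^{(k)}-x^{(k-1)}\|^2+4LR^2/A_t. \tag{9}
$$

Since $(1-\tau)\bar y_i^{(k-1)}+\tau y_i^\star\in\mathcal Y_i'$, joint convexity gives

$$\mu\big((1-\tau)\bar x^{(k-1)}+\tau x^\star\big)\le(1-\tau)F_{k-1}+\tau\Phi^\star .$$

Combining this with (9), and with (5) applied to step 3, yields

$$A_kF_k\le A_{k-1}F_{k-1}+k\Phi^\star+2L\big(\|x^\star-x^{(k-1)}\|^2-\|x^\star-x^{(k)}\|^2\big)+4LR^2/A_t .$$

Summing over $k$,

$$F_N-\Phi^\star\le\frac{4LR^2}{N^2}+\frac{16LR^2}{Nt^2}=\frac{20LR^2}{t^4}.$$

Finally, $Nt\le K$ and $t\ge K^{1/3}/2$. ∎

The index set plays no role in (b). The bound also holds for infinite families whose values and gradients at the origin are uniformly bounded.

### A.5 Proof of the Upper Bound in Theorem 3

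Now $\varphi_i^{(k)}=k(h_i^{(k)}+\xi_i^{(k)})$, and $|\xi_i^{(k)}|\le4\sigma R$ on $\mathcal X\times\mathcal Y_i$. Let $M_j=-\sum_kk\,\xi_j^{(k)}(z_j^{(k-1)})$. Lemma 1, Young's inequality and $\Lambda\ge2L$ give

$$A_Kf_j(\bar x,\bar y_j)\le\sum_k\Big[\varphi_j^{(k)}(z_j^{(k)})+\Lambda\|z_j^{(k)}-z_j^{(k-1)}\|^2\Big]+M_j+\frac{\sigma^2K^3}{2\Lambda}.$$

Bound the sum by Lemma 2, whose right side does not depend on $j$. With $\beta=24\Lambda R^2$, the Gibbs variational inequality gives

$$\sum_i\lambda_i^{(k)}k\,\xi_i^{(k)}(z_i^\star)-\beta\,\mathrm{KL}_k\le\beta\log\sum_i\lambda_i^{(k-1)}\exp\big(k\,\xi_i^{(k)}(z_i^\star)/\beta\big).$$

By Jensen's inequality and Hoeffding's lemma, the right side has conditional expectation at most $k^2\sigma^2/(3\Lambda)$.

Each $M_j$ is a sum of martingale differences bounded by $4\sigma Rk$. Hence $\mathbb E\max_jM_j\le4\sigma R\sqrt{2K^3\log n}$. Altogether,

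$$A_K\big(\mathbb E\max_jf_j(\bar x,\bar y_j)-\Phi^\star\big)\le\Lambda R^2(4+48\log n)+\frac{\sigma^2K^3}{\Lambda}+4\sigma R\sqrt{2K^3\log n}.$$

Substituting $\Lambda$ proves the claim. ∎

## Appendix B: Lower Bounds

### B.1 The Hard Instance

Fix integers $m\ge2$, $t\ge1$ and $W\ge2$, and a large integer $D$ to be chosen later. For each stage $s\in[m]$, fix a finite *codebook* $\mathcal C_s$ of unit vectors in a Euclidean space $E_s$. Put

$$\theta=\frac1{10m},\qquad\eta=\frac{\theta}{2\sqrt t},\qquad N_s=\prod_{s'>s}|\mathcal C_{s'}|\quad(0\le s\le m).$$

**Variables.** The vector $x$ has one block in $E_s^W$ for each $(s,a)\in[m]\times[D]$. Each LL vector $y$ has one scalar block for each $(s,j,a)\in[m]\times[t]\times[D]$. The set $\mathcal X$ is the ball of radius $\sqrt{mW}$, and each $\mathcal Y_i$ is the ball of radius $2t$.

**Secrets.** Draw the following independently and uniformly:

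- *addresses* $a_{s,j}\in[D]$, for $s\in[m]$ and $0\le j\le t$;
- *keys* $b_{s,w}\in\mathcal C_s$, for $s\in[m]$ and $w\in[W]$.

Write $(x_{s,1},\dots,x_{s,W})$ for the block of $x$ at $(s,a_{s,0})$, and $y_{s,j}$ for the block of $y$ at $(s,j,a_{s,j})$. Define the scores

$$p_{0,w}(x)=1,\qquad p_{s,w}(x)=\frac1{W-1}\sum_{w'\ne w}\langle b_{s,w'},x_{s,w'}\rangle .$$

**Objectives.** There are $WN_0$ objectives, indexed by $w\in[W]$ and $v\in\mathcal C_1\times\dots\times\mathcal C_m$. The *depth* of $(w,v)$ is the largest $d\in\{0,\dots,m\}$ such that $v_s=b_{s,w}$ for all $s\le d$. Its residuals at stage $s$ are

$$
\begin{aligned}
r_{s,0}&=p_{s-1,w}(x)-\langle v_s,x_{s,w}\rangle-y_{s,1}/\sqrt t-3\theta,\\
r_{s,j}&=y_{s,j}-y_{s,j+1}-2\eta\qquad(1\le j<t),\\
r_{s,t}&=y_{s,t}-2\eta .
\end{aligned}
$$

With $(r)_+=\max\{r,0\}$, an objective of depth $d$ is

$$
f_{w,v}(x,y)=\frac12\sum_{s\le\min\{d+1,m\}}\ \sum_{j=0}^{t-1}(r_{s,j})_+^2\ +\ \frac12\sum_{s\le d}(r_{s,t})_+^2. \tag{10}
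$$

So the first wrong stage lacks its last residual, and all later stages are absent. To reach any $n\ge WN_0$, add objectives that are identically zero. These do not change $\Phi$.

### B.2 Smoothness and Optimality Gap

**Lemma 3.** *Each $f_{w,v}$ is convex and $4$-smooth, and $\Phi^\star=0$. If the block of $x$ at $(m,a_{m,0})$ has norm at most $\eta$, then $\Phi(x)\ge1/(16m)$.*

*Proof.* The residuals are affine, so $f_{w,v}$ is convex. Its smoothness constant is at most the squared operator norm of the linear part of the residual map. The squared linear part of $r_{s,0}$ is at most

$$3\Big(\sum_{w'\ne w}\|x_{s-1,w'}\|^2+\|x_{s,w}\|^2+y_{s,1}^2/t\Big),$$

where the first sum is absent for $s=1$. The squared linear parts of $r_{s,j}$ and $r_{s,t}$ are at most $2y_{s,j}^2+2y_{s,j+1}^2$ and $y_{s,t}^2$. In the total, every squared coordinate has coefficient at most $4$.

Next, set $x_{s,w}=b_{s,w}$ for all $s,w$, and set the other blocks to zero. This point lies in $\mathcal X$, and all its scores equal $1$. For an objective of depth $d<m$, set $y_{d+1,j}=2\sqrt t$ for all $j$ and the other entries to zero, so that $\|y\|=2t$. For depth $m$, set $y=0$. Every residual in (10) is then negative. Since all objectives are nonnegative, $\Phi^\star=0$.

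For the last claim, consider the $W$ objectives of depth $m$, and let $\gamma_{s,w}=p_{s-1,w}(x)-\langle b_{s,w},x_{s,w}\rangle$. For every $y$,

$$r_{s,0}+\frac1{\sqrt t}\sum_{j=1}^tr_{s,j}=\gamma_{s,w}-4\theta .$$

By Cauchy–Schwarz, $\frac12\sum_{j=0}^t(r_{s,j})_+^2\ge\frac14(\gamma_{s,w}-4\theta)_+^2$. Moreover $\sum_wp_{s,w}(x)=\sum_w\langle b_{s,w},x_{s,w}\rangle$ for $s\ge1$, so the following sum telescopes:

$$\frac1W\sum_{s,w}\gamma_{s,w}=1-\frac1W\sum_w\langle b_{m,w},x_{m,w}\rangle\ge1-\eta\ge0.9 .$$

Bounding the maximum below by the average over $w$, and applying Jensen's inequality,

$$\Phi(x)\ge\frac m4\Big(\frac{0.9}{m}-\frac{0.4}m\Big)^2=\frac1{16m}.\qquad∎$$

### B.3 Each Stage Takes $t$ Iterations

Let $\pi_s$ be the supremum of $\Pr[p_{s,w}(x)>\theta]$ over fixed $x\in\mathcal X$, $w$ and $a_{s,0}$. The probability is over the keys of stage $s$. Put $\nu_s=1$ in the standard model and $\nu_s=N_s$ in the individualized model.

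**Lemma 4.** *Suppose that $n\ge WN_0$, $K\le(m-1)t$, and*

$$(t-1)\,W\sum_{s<m}\nu_s\pi_s\le\tfrac14. \tag{11}$$

*Then the minimax error in the corresponding model is at least*

$$\frac{LR^2}{128\,m\,\max\{mW,4t^2\}}.$$

*Proof.* Fix the algorithm's random bits. We may assume it runs for exactly $(m-1)t$ iterations. Write each iteration as $k=(s-1)t+j$ with $s<m$ and $j\in[t]$.

**A simulated run.** Answer the queries of iteration $k$ using a truncation of (10). The truncation omits the residuals $r_{s,j'}$ with $j'\ge j$, and all stages after $s$. These answers depend only on the set $S_k$ of secrets consisting of

- all keys and addresses of the stages before $s$, and
- the addresses $a_{s,0},\dots,a_{s,j}$.

Let $S_0=\emptyset$. The sets $S_k$ increase with $k$. In the simulated run, the queries of iteration $k$ are therefore functions of $S_{k-1}$, and the output is independent of $a_{m,0}$.

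Consider two events in the simulated run.

- **(G1)** In every query of every iteration $k$, each block selected by an address outside $S_{k-1}$ has norm at most $\eta$. So does the block of the output at $(m,a_{m,0})$.
- **(G2)** In every iteration $k=(s-1)t+j$ with $j\ge2$, the query to each objective $(w,v)$ of depth at least $s$ satisfies $p_{s,w}(x)\le\theta$.

**Both events hold with probability at least $1/2$.** Let $R_0^2=\max\{mW,4t^2\}$. A feasible $x$ or $y$ has at most $R_0^2/\eta^2$ blocks of norm above $\eta$. An independent address selects one of them with probability at most $R_0^2/(\eta^2D)$. The number of query–address pairs does not depend on $D$. For large $D$, (G1) therefore fails with probability at most $1/4$.

For (G2), fix an iteration with $j\ge2$ and condition on $S_{k-1}$. This fixes the queries and the earlier keys, while the keys of stage $s$ remain uniform.

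In the standard model there is a single $x$, so the failure probability at this iteration is at most $W\pi_s$.

In the individualized model, each $w$ has $|\mathcal C_s|N_s$ objectives of depth at least $s-1$. Each of them has depth at least $s$ with probability $1/|\mathcal C_s|$. That event depends only on $b_{s,w}$, whereas $p_{s,w}$ depends only on the other keys of stage $s$. The failure probability is thus at most $WN_s\pi_s$.

In either model, (11) shows that (G2) fails with probability at most $1/4$.

**On both events, the simulation is exact.** Consider a residual that appears in (10) but is omitted at iteration $k=(s-1)t+j$. We claim it is nonpositive at the query point.

If its second index is positive, it involves only addresses outside $S_{k-1}$. It is then nonpositive by (G1).

Otherwise it is $r_{s',0}$ with $s'>s$, and the objective has depth at least $s$. We have $p_{s'-1,w}(x)\le\theta$: this follows from (G2) if $s'=s+1$ and $j\ge2$, and from (G1) in every other case. By (G1) again, $r_{s',0}\le\theta+2\eta-3\theta\le0$.

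Every omitted term thus has zero value and zero gradient at the query point. By induction on $k$, the real run coincides with the simulated run.

**Conclusion.** By (G1) and Lemma 3, the error is at least $1/(16m)$ with probability at least $1/2$. Averaging over the random bits, some fixed choice of secrets has expected error at least $1/(32m)$. Finally, replace each $f(z)$ by $\frac{LR^2}{4R_0^2}f(R_0z/R)$ and scale the domains by $R/R_0$. ∎

### B.4 Proof of Theorem 2

**Baseline.** Take $t=1$, $m=K+1$, $W=2$ and singleton codebooks. This uses two objectives, and (11) holds trivially. In both models, the error is therefore at least $LR^2/(256(K+1)^2)$ for all $n\ge2$.

In the remaining cases we take $t=\lceil K/(m-1)\rceil$, with $2\le m\le K$ and $m^3W\le4K^2$. Then $(t-1)(m-1)\le K$, so (11) follows from

$$KW\max_{s<m}\nu_s\pi_s\le\tfrac14. \tag{12}$$

Also $t\le3K/m$, which gives $\max\{mW,4t^2\}\le36K^2/m^2$. Lemma 4 then yields the lower bound

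$$\frac{m\,LR^2}{4608\,K^2}. \tag{13}$$

**(a)** Take $W=2$, $B=1600K^3$ and

$$m=\Big\lfloor\min\Big\{K^{2/3},\ \frac{\log(n/2)}{\log B}\Big\}\Big\rfloor .$$

If $m<2$, the baseline proves the claim. Otherwise, let each $\mathcal C_s$ be the standard basis of $\mathbb R^B$. This uses $2B^m\le n$ objectives.

The score $p_{s,w}(x)$ is now a uniformly random one of $|\mathcal C_s|$ coordinates of $x$. Since $\|x\|^2\le2m$,

$$\pi_s\le\frac{2m}{\theta^2|\mathcal C_s|}=\frac{200m^3}{|\mathcal C_s|}\le\frac{200K^2}{|\mathcal C_s|}. \tag{14}$$

So (12) holds with $\nu_s=1$. As $\log B=O(\log K)$, the bound (13) and the baseline prove (a).

**(b)** By the baseline, we may assume that $n$ exceeds a large absolute constant. Then $K\ge(\log n)^4$ is large too. Take $\mathcal C_s=\{-1,1\}$ and

$$m=\lfloor(\log n)/4\rfloor,\qquad W=\lceil800m^3(m+3\log K+3)\rceil .$$

Since $m\le K^{1/4}$, we have $m^3W=O(K^{7/4})$, which is at most $4K^2$. Since $\log K\le\sqrt n$, the number of objectives is $W2^m=O(m^4n^{1/2}n^{1/4})$, which is at most $n$.

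The score is a sum of independent signs whose squared coefficients total at most $mW/(W-1)^2\le4m/W$. Hoeffding's inequality gives

$$\pi_s\le\exp\Big(-\frac{\theta^2W}{8m}\Big)=\exp\Big(-\frac W{800m^3}\Big)\le e^{-m-3}K^{-3}.$$

With $\nu_s=N_s\le2^m$ and $W\le4K^2$, the left side of (12) is at most $4e^{-3}<1/4$. Now (13) proves (b).

**(c)** Take $W=2$, $B=1600K^3$ and $m=\lfloor K^{2/3}\rfloor$. The baseline again covers $m<2$. For $s=m,m-1,\dots,1$, let $\mathcal C_s$ be a standard basis of size $BN_s$. By (14), condition (12) holds with $\nu_s=N_s$.

Since $N_m=1$ and $BN_{s-1}=(BN_s)^2$, the instance has $2N_0\le B^{2^m}$ objectives. This is at most $n$ when $\log\log n\ge CK^{2/3}$ for a large enough constant $C$. Then (13) proves (c). ∎

**Remark (strongly convex lower levels).** Adding the known term $\|y\|^2/(128mt^2)$ to every objective makes each LL problem strongly convex and reveals nothing. It raises $\Phi^\star$ by at most $1/(32m)$ and keeps the smoothness constant below $5$. Theorem 2 therefore also holds with unique LL solutions, for a strong convexity modulus that shrinks with $K$.

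### B.5 Proof of the Lower Bound in Theorem 3

Let $\mathcal X=[-R,R]$, and set

$$\beta=\sqrt{\log(1+n/12)/K}\le1,\qquad\delta=\beta\sigma R/2 .$$

For a hidden index $i^\star$, define

$$f_i(x)=(-1)^i\frac{\delta x}{2R}+\delta\,\mathbf 1[i=i^\star].$$

The oracle returns the exact gradient. In the value, it replaces the last term by $(\sigma R/2)\zeta$, where $\zeta\in\{-1,1\}$ is independent with mean $\beta\,\mathbf 1[i=i^\star]$. This satisfies the noise assumptions. We have $\Phi=f_{i^\star}$, so the error is at least $\delta/2$ whenever $(-1)^{i^\star}\bar x\ge0$.

The $nK$ signs are the only information about $i^\star$, and their law does not depend on the queries. Let $P_+$ and $P_-$ be this law when $i^\star$ is uniform over the even and the odd indices, respectively. Let $P_0$ be the law of unbiased signs. Each parity class has at least $n/3$ members, so

$$\chi^2(P_\pm\|P_0)\le\frac{(1+\beta^2)^K-1}{n/3}\le\frac14 .$$

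Both $P_+$ and $P_-$ are therefore within total variation distance $1/4$ of $P_0$, and within $1/2$ of each other. For a uniformly random parity, any algorithm has $(-1)^{i^\star}\bar x\ge0$ with probability at least $1/4$. Its expected error is at least

$$\delta/8=\Omega\big(\sigma R\sqrt{(\log n)/K}\big).$$

An exact oracle is also a valid stochastic oracle, so Theorem 2(b) supplies the other term. ∎
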